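# The Price of a Near-Optimal Ratio in k-Means with Distance-Based Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based privacy hides the movement of one data point by at most $\rho$. Epasto, Mirrokni, Narayanan and Zhong showed that it admits constant-approximate $k$-means with additive error governed by $\rho$ instead of the radius $\Lambda$ of the domain. We determine how far their ratio can be improved. For $k\ge2$, $\varepsilon\le1/2$ and $\delta\le10^{-5}\varepsilon$, we prove that ratio $1+\alpha$ in $\mathbb R^d$ requires additive error
$$\Omega\left(\frac{k\rho^2}{\varepsilon^2}\left(d+\frac{\min\{k,d,1/\alpha\}}{\alpha}\right)\right),$$
already on inputs of at most $2kd$ points. When $k\ge\min\{d,1/\alpha\}$ and $\delta>0$, we match this bound up to polylogarithmic factors, with an algorithm that needs no bound on $\Lambda$ but is not polynomial-time. At ratio exactly one, the radius returns. If moreover $d\le k\le2^d$ and $\Lambda\ge16d\rho/\varepsilon$, the optimal error is $kd\rho\Lambda/\varepsilon$ up to one logarithmic factor.

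## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data points to their nearest centers. When the points describe people, one would like to publish the centers under differential privacy (DP). This forces an additive error on top of the approximation ratio, and for data in a ball of radius $\Lambda$ the error scales with $\Lambda^2$.

Epasto, Mirrokni, Narayanan and Zhong [8] avoid this cost by protecting only movements of length at most $\rho$. Under this notion, called dist-DP, they give a polynomial-time algorithm with ratio $O(1)$ and additive error
$$k^{2.5}\cdot\mathrm{poly}\big(d,\log n,\varepsilon^{-1},\log\delta^{-1},\log(\Lambda/\rho)\big)\cdot\rho^2 .$$
They also prove a lower bound of $\Omega(k\rho^2)$.

Their analysis removes the factor $\Lambda^2$ by charging the noise on distant points to the ratio. The model is most attractive when $\rho$ is much smaller than the clusters, and then even a small excess in the ratio outweighs the additive term. This raises the question we study: *how close to one can the ratio be brought before the additive error grows, and how fast does it grow afterwards?*

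### 1.1 Our Results

Call an algorithm *$(1+\alpha,A)$-accurate* if on every input $X$, with probability at least $2/3$, its centers have cost at most $(1+\alpha)\mathrm{OPT}_k(X)+A$. Our main result is a lower bound.

**Theorem 1.1.** *Let $k\ge2$, $d\ge1$, $\alpha\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $0\le\delta\le10^{-5}\varepsilon$. If an $(\varepsilon,\delta,\rho)$-dist-DP algorithm is $(1+\alpha,A)$-accurate on datasets of at most $2kd$ points in $\mathbb R^d$, then*
$$A=\Omega\left(\frac{k\rho^2}{\varepsilon^2}\left(d+\frac{\min\{k,d,1/\alpha\}}{\alpha}\right)\right).$$

The bound holds regardless of running time, and the hard instances have radius $\mathrm{poly}(k,d,1/\alpha)\cdot\rho/\varepsilon$. The next theorem shows that it is essentially tight when $k\ge\min\{d,1/\alpha\}$.

**Theorem 1.2.** *Let $n,k,d\ge1$, $\alpha\in(0,1]$ and $\varepsilon,\delta,\beta\in(0,\frac12]$. There is an $(\varepsilon,\delta,\rho)$-dist-DP algorithm, not polynomial-time, that on any $X\in(\mathbb R^d)^n$ outputs $k$ centers $C$ which with probability at least $1-\beta$ satisfy*
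$$\mathrm{cost}(X;C)\le(1+\alpha)\mathrm{OPT}_k(X)+\tilde O\left(\frac{k\rho^2}{\varepsilon^2}\left(d+\frac{\min\{d,1/\alpha\}}{\alpha}\right)\right).$$
*Here $\tilde O$ hides powers of $\log\frac{nkd}{\alpha\delta\beta}$.*

Under the hypotheses of both theorems, with $k\ge d$ and $n\ge2kd$, the trade-off has three regimes.

| Ratio $1+\alpha$ | Optimal additive error, in units of $k\rho^2/\varepsilon^2$ |
|---|---|
| $d^{-1/2}\le\alpha\le1$ | $\tilde\Theta(d)$ |
| $d^{-1}\le\alpha\le d^{-1/2}$ | $\tilde\Theta(1/\alpha^2)$ |
| $0<\alpha\le d^{-1}$ | $\tilde\Theta(d/\alpha)$ |

Thus, ignoring running time and logarithms, the ratio of [8] can be lowered to $1+1/\sqrt d$ for free, and no further. At ratio one, the error must grow linearly with the radius.

**Theorem 1.3.** *Let $\varepsilon,\delta$ be as in Theorem 1.1, and let $2\le k\le2^d$, $n\ge2kd$ and $\Lambda\ge16d\rho/\varepsilon$. On datasets of at most $n$ points in a given ball of radius $\Lambda$, every $(1,A)$-accurate $(\varepsilon,\delta,\rho)$-dist-DP algorithm has*
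$$A=\Omega\big(k\min\{k,d\}\cdot\rho\Lambda/\varepsilon\big).$$
*Conversely, $A=O\big(kd\rho\Lambda\varepsilon^{-1}\log(n\Lambda/\rho)\big)$ is achievable with $\delta=0$.*

So for $k\ge d$ in this range, allowing $\delta>0$ saves at most a logarithmic factor.

### 1.2 Other Related Work

**Distance-based Privacy:** The model is a relative of metric privacy [4]. To our knowledge, the bounds of [8] are the best previously published for $k$-means in this model, and no earlier lower bound for it grows as the ratio tends to one.

**Private $k$-Means:** Under standard DP in the unit ball, a constant ratio is possible with error $\tilde O(k\sqrt d/\varepsilon)$ [12], even on dynamic streams [2]. Peter, Tsfadia and Ullman [13] prove a lower bound of $\tilde\Omega(k\sqrt d)$ for $d=\Omega(\log k)$ and small $\delta$. Rescaling it gives $\tilde\Omega(k\sqrt d\rho^2)$ for dist-DP. Ghazi, Kumar and Manurangsi [9] come within a factor $1+\alpha$ of any non-private ratio, with error $\tilde O((k\sqrt d+k^{O_\alpha(1)})/\varepsilon)$.

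**Techniques We Build On:** Our hard instances perturb the embedding $\{u,v\}\mapsto e_u+e_v$, which Awasthi, Charikar, Krishnaswamy and Sinop [3] used to prove hardness of approximation. The fact that a star with $r$ edges costs $r-1$ is theirs. Lemma B.1 is a weighted form of the private Assouad method [1]. Our algorithm takes from [8] the use of noisy locations for far points and true locations for near ones. It also uses the sampling lemma of [10], rings as in [5], and the lifting of a projected clustering by noisy sums, as in [9, 6].

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a tuple $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. (A multiset can first be ordered at random.) Two datasets are *$\rho$-adjacent* if one is obtained from the other by moving one entry by at most $\rho$.

**Definition 2.1** ([8]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta,\rho)$-dist-DP* if $\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in S)+\delta$ for all $\rho$-adjacent $X,X'$ and all events $S$.

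The *sensitivity* of a statistic is its largest change, in Euclidean norm, between $\rho$-adjacent datasets.

### 2.2 k-Means Clustering

We write $\mathrm{cost}(X;C)=\sum_i\mathrm{dist}(x_i,C)^2$, and $\mathrm{OPT}_k(X)$ for its minimum over $|C|\le k$. For nonempty $T\subseteq[n]$, let $\mu_T(X)$ be the mean of the points indexed by $T$, and let $v_T(X)$ be their average squared distance to it. We use the standard identities
$$\sum_{i\in T}\|x_i-c\|^2=|T|v_T(X)+|T|\,\|c-\mu_T(X)\|^2,\qquad |T|v_T(X)=\frac1{|T|}\sum_{\{i,j\}\subseteq T}\|x_i-x_j\|^2.\tag{1}$$

## 3 Technical Overview and Roadmap

Section 4 describes the hard instances, and Sections 5 and 6 describe the algorithm. The proofs are in Appendices B, C and D. In this overview we write $t\approx\rho/\varepsilon$ and ignore logarithms.

Consider a point at distance $L$ from two centers. A movement of length $t$ decides which of them should serve it. A private algorithm cannot reliably detect this movement, and the wrong choice costs about $tL$. The ratio forgives only $\alpha L^2$ per point, so at $L\approx t/\alpha$ each such tie should contribute error $t^2/\alpha$.

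The difficulty is to create many more than $k$ independent ties. Placing many points midway between two centers fails, because they all pull a center in the same direction and therefore tend to switch sides together. We instead take $m$ centers and put one point on the boundary of *each pair*, so that the points pull each center in orthogonal directions. There are then $\binom m2$ independent ties. A center moves by about $L/m$ toward each point it serves, so it commits to its choices as long as $L^2/m\gtrsim tL$. This permits $m\approx\min\{k,d,1/\alpha\}$.

For the upper bound, let $h\approx\max\{\sqrt d,1/\alpha\}$. Noisy locations suffice for points farther than $th$ from the centers, and the cost of the other points has sensitivity $\rho th$. The exponential mechanism over all solutions pays for $kd$ parameters and gives error $kdht^2$. For $h<d$ we must replace $d$ by $h$.

We first build from noisy points a dictionary with $h$ parameters per center. It locates the centers to within about $t$. This is not yet enough, since such a displacement can cost $nt^2$. We then treat the points ring by ring. Assigning the points at distance $L$ requires only a projection of the centers to $(th/L)^2$ dimensions. Hence rings with high sensitivity need few parameters, and each ring costs at most $kh^2t^2$.

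## 4 Instances with Many Ties

We isolate the properties that the lower bound needs. Each of $n$ users has two *sites* $x_i^+$ and $x_i^-$, which count as two sites even if they coincide. A sign vector $b$ selects the dataset $X_b=(x_i^{b_i})_{i\le n}$.

**Definition 4.1.** For $\tau\in(0,1]$, the sites form a *$\tau$-tie system* for $k$ centers if $n\le5(n-k)$ and the following hold.

1. The two sites of a user are at distance at most $\sqrt2\tau$.
2. Two sites of different users have squared distance either exactly $2$ (a *tight* pair) or at least $2+2\tau$ (a *loose* pair).
3. Any two users span at most two tight pairs, and each site is in at most $1/\tau$ tight pairs.
4. Every $X_b$ can be split into at most $k$ parts within which all pairs are tight.

**Construction Description:** For $m\ge4$, a *block of order $m$* lies in $\mathbb R^m$. It has one user for each pair $\{u,v\}\subseteq[m]$, with sites
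$$(1+\tau)e_u+e_v\qquad\text{and}\qquad e_u+(1+\tau)e_v .$$
The *head* of a site is the index of its larger coordinate. A choice of sites is thus a tournament on $[m]$.

A *block of order 2* lies on a line and has three users. One has sites $\pm\tau/\sqrt2$. The second has both sites at $\sqrt2+\tau/\sqrt2$, and the third has both at $-\sqrt2-\tau/\sqrt2$.

Take $\lfloor k/m\rfloor$ blocks of order $m$, and $k\bmod m$ single users with both sites at the origin. Translate these pieces by vectors at pairwise distance at least $8$.

## 5 Locating the Centers

Let $c_0$ be a large absolute constant, and let $h$ be the least power of two with $h\ge\max\{\sqrt d,\ c_0\log(2k)/\alpha\}$. Set
$$\ell=c_0\log\frac{2nkdh}{\delta\beta},\qquad\sigma=\frac{\rho\ell^2}{\varepsilon},\qquad s=\sigma\ell,\qquad R=sh,\qquad B=\sigma^2\ell\sqrt d .$$
Our target error is $\tilde O(E)$, where $E=k\sigma^2h\min\{h,d\}$. Note that $E\ge kd\sigma^2$ and $E\ge k\sigma^2h\sqrt d$.

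To *release* a statistic of sensitivity $K\rho$ means to add $\mathcal N(0,K^2\sigma^2I)$ to it. To *select* means to approximately minimize a score by the exponential mechanism with privacy parameter $\varepsilon/\ell$. The sensitivities are computed in the appendices. For a tuple $G=(f_1,\dots,f_k)$, define
$$\mathcal D(G)=\{(c_1,\dots,c_k):\|c_j-f_j\|\le s\text{ for all }j\},\qquad\Phi(G)=\min_{C\in\mathcal D(G)}\mathrm{cost}(X;C).$$

**Algorithm Description:** The first stage finds $G$ for which $\Phi(G)$ is nearly optimal.

1. Release $X$, obtaining $\tilde X$. Call $Y\in(\mathbb R^d)^n$ *plausible* if for all nonempty $T$ and all $i\ne j$,
$$\|\mu_T(Y)-\mu_T(\tilde X)\|\le\sigma\big(\sqrt{d/|T|}+\sqrt\ell\big),\tag{2}$$
$$\tfrac12\|y_i-y_j\|^2-B\le\|\tilde x_i-\tilde x_j\|^2-2\sigma^2d\le2\|y_i-y_j\|^2+B.\tag{3}$$
Using only $\tilde X$, pick a plausible $Y$, or $Y=0$ if there is none.

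2. If $h\le d$, let $F$ consist of all averages of $h$ points of $Y$, with repetitions allowed. Otherwise, let $F$ consist of all convex combinations of at most $d+1$ points of $Y$ whose weights are multiples of $1/((d+1)nh)$. In both cases $\log|F|=\tilde O(\min\{h,d\})$.

3. Release $X$ again with fresh noise, obtaining $\bar X$. Put $q_i(G)=\mathrm{dist}(\bar x_i,G)^2-\sigma^2d$.

4. Select $G\in F^k$ with score $\min_{C\in\mathcal D(G)}H(G,C)$, where
$$H(G,C)=\sum_i\min\{\mathrm{dist}(x_i,C)^2,R^2\}+\sum_i\big(q_i(G)-R^2\big)_+ .$$

## 6 From Located to Accurate

Fix the selected $G=(f_1,\dots,f_k)$ and write $\mathcal D=\mathcal D(G)$. The second stage optimizes over $\mathcal D$.

**Algorithm Description:** Release the vector $(\mathrm{dist}(x_i,G))_i$, obtaining $(\tilde r_i)_i$. Define the *core* $I_{4s}=\{i:\tilde r_i\le4s\}$ and the *rings* $I_L=\{i:L/2<\tilde r_i\le L\}$ for $L=8s,16s,\dots,R$. The remaining points are *outer* and are not used again. For $L=4s,8s,\dots,R$, put
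$$\mathrm{cost}_L(C)=\sum_{i\in I_L}\min\{\mathrm{dist}(x_i,C),2L\}^2 .$$
We maintain an objective $\Psi$ on $\mathcal D$, initially $\sum_L\mathrm{cost}_L$. For $L=R,R/2,\dots,8s$ in this order, we replace the summand $\mathrm{cost}_L$ by a public quadratic, as follows.

1. Let $m_L=\min\{d,\lceil\ell(R/L)^2\rceil\}$. If $m_L=d$, let $\Pi$ be the identity. Otherwise, draw a fresh $m_L\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/m_L)$ entries. Let $\Theta$ be the set of $k$-tuples from an $(L/h)$-net of the radius-$2s$ ball about $0$ in $\mathbb R^{m_L}$.

2. A tuple $\theta\in\Theta$ is a guess for $(\Pi(c_j-f_j))_j$. It gives distance estimates and errors
$$D_j(x,\theta)=\|x-f_j\|+\|\Pi(x-f_j)-\theta_j\|-\|\Pi(x-f_j)\|,$$
$$\mathrm{err}_i(\theta,C)=\max_j\big|D_j(x_i,\theta)-\|x_i-c_j\|\big|.$$
Select $\theta$ with score
$$\min_{C\in\mathcal D}\Big[\Psi(C)+12L\sum_{i\in I_L}\mathrm{err}_i(\theta,C)\Big].\tag{4}$$

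3. Assign a point $x$ fractionally, using the probability vector $\pi(x)$ proportional to
$$p_j(x)=\Big(\exp\big(-\tfrac hL\big(D_j(x,\theta)-\min_{j'}D_{j'}(x,\theta)\big)\big)-\tfrac1{2k}\Big)_+ .$$

4. Let $\mathrm{clip}$ be the projection onto the radius-$3L$ ball about $0$, and put
$$N_j=\sum_{i\in I_L}\pi_j(x_i),\qquad S_j=\sum_{i\in I_L}\pi_j(x_i)\,\mathrm{clip}(x_i-f_j).$$
Release $(LN_j,S_j)_j$, obtaining $(L\tilde N_j,\tilde S_j)_j$. In $\Psi$, replace $\mathrm{cost}_L$ by
$$Q_L(C)=\sum_j\Big(\tilde N_j\|c_j-f_j\|^2-2\langle\tilde S_j,c_j-f_j\rangle\Big).$$

Finally, take an $(s/n)$-net of each of the $k$ balls defining $\mathcal D$. Select the output from the product of these nets, with score $\Psi$.

## 7 Limitations and Open Problems

Our algorithm searches exponentially large sets. Its error is linear in $k$, but it does not settle the question of [8] about the dependence on $k$ for polynomial-time algorithms. Ratios sufficiently close to one are NP-hard even without privacy [3].

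For $k<\min\{d,1/\alpha\}$, our bounds can differ by a factor of up to $\min\{d,1/\alpha\}/k$, besides logarithms. We also leave open the full trade-off for $\delta=0$ and the corresponding question for $k$-median.

## A Additional Preliminaries

**Mechanisms.** The following standard facts [7, 11] hold for each fixed pair of datasets on which the sensitivity bound is valid.

- A release is $(\varepsilon/\ell,\delta/(2\ell))$-private, since $\sigma\ge\rho\sqrt{2\log(2.5\ell/\delta)}\cdot\ell/\varepsilon$.
- A selection from a finite set $\Theta$, with scores of sensitivity $K\rho$, samples with probability proportional to $\exp(-\varepsilon\cdot\mathrm{score}/(2K\rho\ell))$. It is $(\varepsilon/\ell,0)$-private. With probability at least $1-e^{-\ell}$, the selected score exceeds the minimum by at most $2K\sigma(1+\log|\Theta|)$.
- Privacy parameters add under adaptive composition.

**Concentration and nets** [14].

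- For $g\sim\mathcal N(0,I_d)$ and $u\ge0$, we have $\mathbb P(\|g\|>\sqrt d+u)\le e^{-u^2/2}$. Also, $|\|g\|^2-d|\le\ell\sqrt d/4$ with probability $1-e^{-\Omega(\ell)}$.
- Let $0<\eta\le1$, and let $\Pi$ have $m\ge\ell/\eta^2$ rows with independent $\mathcal N(0,1/m)$ entries. For a fixed subspace of dimension at most two, with probability $1-e^{-\Omega(\ell)}$ all $u,v$ in the subspace satisfy
$$|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\tfrac\eta2\|u\|\|v\|.\tag{5}$$
- A ball of radius $r$ in $\mathbb R^m$ contains a $\zeta$-net of size at most $(1+2r/\zeta)^m$. All our nets obey this bound.

*With high probability* means except with probability $\mathrm{poly}(n,k,h)\,e^{-\Omega(\ell)}$. For large $c_0$, all such failures together have probability at most $\min\{\beta,\delta/2\}$.

## B Instances with Many Ties

Throughout this appendix, $\mathcal A$ is $(\varepsilon,\delta,\rho)$-dist-DP with $\varepsilon\le\frac12$ and $\delta\le10^{-5}\varepsilon$. Put
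$$t=\rho\lfloor1/(2\varepsilon)\rfloor\in[\rho/(4\varepsilon),\ \rho/(2\varepsilon)].$$

**Lemma B.1.** *Let $(X_b)_{b\in\{\pm\}^N}$ be datasets such that flipping one sign moves only one point, by at most $t$. Let each output $C$ determine guesses $\hat b_i\in\{\pm\}$ and weights $w_i\in[0,1520/N]$ with $\sum_iw_i=1$. For uniform $b$ and $C=\mathcal A(X_b)$, the quantity $W=\sum_iw_i\mathbf 1[\hat b_i\ne b_i]$ is at least $1/30$ with probability greater than $1/3$.*

*Proof.* Split a movement into $\lfloor1/(2\varepsilon)\rfloor$ steps along a segment. Iterating Definition 2.1 shows that flipping a sign changes the probability of an event by at most a factor $\sqrt e$ and an additive term
$$\delta\frac{\sqrt e-1}{e^\varepsilon-1}\le6.5\cdot10^{-6}.$$
Integrate this over the level sets of $w_i\mathbf 1[\hat b_i=b_i]$ and average over $b$. We get
$$\mathbb E\big[w_i\mathbf 1[\hat b_i=b_i]\big]\le\sqrt e\;\mathbb E\big[w_i\mathbf 1[\hat b_i\ne b_i]\big]+0.01/N .$$
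Summing over $i$ gives $\mathbb EW\ge0.99/(1+\sqrt e)>0.37$. Since $W\le1$, we have $\mathbb P(W\ge1/30)\ge0.37-1/30>1/3$. ∎

The first term of Theorem 1.1 is a routine consequence.

**Lemma B.2.** *If $\mathcal A$ is $(1+\alpha,A)$-accurate on datasets of $k$ points, then $A\ge kdt^2/120$.*

*Proof.* Take disjoint open balls of radius $2t\sqrt{kd}$ with centers $o_1,\dots,o_k$. Place point $j$ at $o_j+\frac t2b_j$, where $b_j\in\{\pm1\}^d$. The optimum is zero.

If each ball contains exactly one output center $c_j$, guess $b_j$ by the signs of $c_j-o_j$. Otherwise guess arbitrarily. Use uniform weights.

A point served from outside its ball costs at least $kdt^2$. If there is no such point, then each ball contains exactly one center, and each wrong guess costs at least $t^2/4$. In both cases the cost is at least $Wkdt^2/4$. By Lemma B.1, the event $W\ge1/30$ intersects the event that $\mathcal A$ meets its guarantee. ∎

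The next lemma shows that all datasets of a tie system have the same optimum, while no solution is nearly optimal for all of them on average.

**Lemma B.3.** *In a $\tau$-tie system, put $V=n-k$. Then $\mathrm{OPT}_k(X_b)=V$ for every $b$. Moreover, every set $C$ of at most $k$ centers satisfies*
$$\sum_i\big(\mathrm{dist}(x_i^+,C)^2+\mathrm{dist}(x_i^-,C)^2\big)\ge2(1+\tau/6)V.$$

*Proof.* By (1), any $r\ge1$ points of $X_b$ have optimal one-center cost at least $r-1$, with equality if all their pairs are tight. Hence $\mathrm{OPT}_k(X_b)\ge n-k$. Refining the partition in property 4 to exactly $k$ nonempty parts gives equality.

For the second claim, assign all $2n$ sites to their nearest centers. This gives $k$ clusters, some possibly empty. It suffices to show that a cluster of $r$ sites costs at least $(1+\tau/6)(r-2)$. This is trivial for $r\le2$, so let $r\ge3$.

Let $y$ be the number of sites in the cluster whose user has both sites there, and put $z=r-y$. Let $\lambda$ be the number of loose pairs in the cluster. Exactly $\binom r2-y/2$ pairs involve two different users. By (1), the cost is at least
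$$\frac{r(r-1)-y+2\tau\lambda}{r}=r-2+\frac{z+2\tau\lambda}{r}.$$
We show that $z+2\tau\lambda\ge\tau r(r-2)/6$.

Suppose that $r-2\ge2/\tau$. Each site is then in at least $r-2-1/\tau\ge(r-2)/2$ loose pairs of the cluster. So $2\lambda\ge r(r-2)/2$, which suffices.

Otherwise $z\ge\tau z(r-2)/2$. Any two of the $y/2$ users with both sites present span at least two loose pairs, so $\lambda\ge y(y-2)/4$. Therefore
$$z+2\tau\lambda\ge\frac\tau2\big(z(r-2)+y(y-2)\big)=\frac\tau2\big(r(r-2)-yz\big).$$
Finally, $yz\le\lfloor r^2/4\rfloor\le\frac23r(r-2)$ for all $r\ge3$. ∎

**Proposition B.4.** *Scale a $\tau$-tie system by $L=t/(\sqrt2\tau)$. If $\mathcal A$ is $(1+\alpha,A)$-accurate on the resulting datasets, for some $\alpha\ge0$, then $A\ge(\tau/240-\alpha)VL^2$.*

*Proof.* By property 1, the scaled datasets satisfy the hypothesis of Lemma B.1. We measure lengths in units of $L$.

Given $C$, let $\hat b_i$ indicate the site of user $i$ that is closer to $C$, and let $a_i$ be its distance to $C$. Write the squared distance of the other site as $a_i^2+g_i$. Put $M=\sum_ia_i^2=\mathrm{cost}(X_{\hat b};C)\ge V$. Then
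$$\mathrm{cost}(X_b;C)=M+\sum_ig_i\mathbf 1[\hat b_i\ne b_i].$$

If $M\ge(1+\tau/24)V$, use uniform weights. Otherwise, Lemma B.3 gives $\sum_ig_i\ge\tau V/4$. We truncate the gaps so that no user has too much weight. Property 1 gives
$$g_i\le\sqrt2\tau(2a_i+\sqrt2\tau)\le\tau(3a_i+2)\le\tau(a_i^2/16+38).$$
So $g_i'=\min\{g_i,38\tau\}$ satisfies $\sum_ig_i'\ge\tau V/4-\tau M/16\ge\tau V/8$. Use the weights
$$w_i=g_i'\Big/\sum_jg_j'\le304/V\le1520/n.$$
With these weights, $\mathrm{cost}(X_b;C)\ge V+W\tau V/8$.

In either case, $W\ge1/30$ implies $\mathrm{cost}(X_b;C)\ge(1+\tau/240)V$. By Lemma B.1, this event intersects the event that $\mathcal A$ meets its guarantee. ∎

**Lemma B.5.** *Let $m\le\min\{k,1/\tau\}$, with $m=2$ or $4\le m\le d$. The construction of Section 4 is a $\tau$-tie system in $\mathbb R^d$ with $n\le2kd$ and $V\ge km/16$. If $k\le2^d$, it can be placed in a ball of radius $20$.*

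*Proof.* Property 1 is immediate. Consider sites of two different users in a block of order $m\ge4$. Their squared distance is:

- $2$, if they have the same head;
- $\tau^2+1+(1+\tau)^2$, if they share an index that is the head of exactly one of them;
- $2(1+\tau)^2$, if they share an index that is the head of neither;
- $2+2(1+\tau)^2$, if they share no index.

The last three values are at least $2+2\tau$. Two users span at most one tight pair, and each site is in $m-2$ tight pairs. Grouping the chosen sites by head gives at most $m$ parts with all pairs tight.

In a block of order 2, the tight pairs join a site of the middle user to the two sites of the end user on the same side. All other pairs of sites of different users have squared distance at least $2(1+\tau)^2$. Two parts suffice, and property 3 holds because $2\le1/\tau$.

Each piece lies within distance $3$ of its translation vector. So pairs from different pieces have squared distance at least $4$ and are loose. This proves properties 2–4.

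The blocks account for $k'=m\lfloor k/m\rfloor\ge k/2$ centers. We have $V=k'/2$ if $m=2$, and $V=k'(m-3)/2$ otherwise. Hence $V\ge\max\{k/4,km/16\}$, and $n=V+k\le\min\{5V,2kd\}$.

Finally, by comparing volumes, a maximal $8$-separated subset of a ball of radius $16$ has at least $2^d$ points. We need at most $k$ translation vectors. ∎

**Proof of Theorem 1.1.** Lemma B.2 gives the term $kd\rho^2/\varepsilon^2$, which implies the whole bound if $\alpha>1/960$. Otherwise set $\tau=480\alpha\le1/2$ and $m_0=\min\{k,d,\lfloor1/\tau\rfloor\}$. Take $m=m_0$ if $m_0\ge4$, and $m=2$ otherwise. Proposition B.4 and Lemma B.5 give
$$A\ge\alpha\cdot\frac{km}{16}\cdot\frac{t^2}{2\tau^2}=\Omega\left(\frac{k\min\{k,d,1/\alpha\}\,\rho^2}{\alpha\varepsilon^2}\right).\qquad∎$$

**Proof of Theorem 1.3.** Take $m=\min\{k,d\}$ if this is at least $4$, and $m=2$ otherwise. Set $L=\Lambda/20$ and $\tau=t/(\sqrt2L)$. The assumption on $\Lambda$ gives $\tau\le1/(2d)\le1/m$. By Lemma B.5 the scaled system fits in the domain, and by convexity so do the segments used in Lemma B.1. Proposition B.4 with $\alpha=0$ gives $A\ge\tau VL^2/240=\Omega(kmt\Lambda)$.

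For the converse, run the exponential mechanism with parameter $\varepsilon$ on $k$-tuples from a $(\rho/n)$-net of the domain. The cost has sensitivity at most $4\Lambda\rho$, and rounding an optimal solution to the net loses at most $4\Lambda\rho$. The logarithm of the number of tuples is $O(kd\log(n\Lambda/\rho))$. ∎

## C Locating the Centers

**Theorem C.1.** *With high probability, the tuple selected in Section 5 satisfies*
$$\Phi(G)\le(1+O(1/h))\,\mathrm{OPT}_k(X)+\tilde O(E).$$

**Analysis of Privacy:** Both releases have sensitivity $\rho$. Once they are fixed, so are $F$ and the second sum in $H$. The first sum has sensitivity at most $2R\rho$, and minimizing over $C$ preserves this bound.

**Analysis of Accuracy:** We first show that the dictionary contains a good tuple.

**Lemma C.2.** *With high probability, some $G\in F^k$ has $\Phi(G)\le(1+8/h)\mathrm{OPT}_k(X)+8kd\sigma^2$.*

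*Proof.* The true dataset is plausible with high probability. Indeed, (2) fails for a given $T$ with probability at most $e^{-|T|\ell/2}$, and there are at most $n^r$ sets of size $r$. For (3), let $z\sim\mathcal N(0,2\sigma^2I)$ be the difference of the two noise vectors, and let $u$ be a unit vector along $x_i-x_j$. Then
$$2|\langle z,x_i-x_j\rangle|\le\tfrac12\|x_i-x_j\|^2+2\langle z,u\rangle^2,$$
and $2\langle z,u\rangle^2+|\|z\|^2-2\sigma^2d|\le B$ with high probability.

Now $X$ and $Y$ both satisfy (3), so $\|y_i-y_j\|^2\le4\|x_i-x_j\|^2+4B$. By (1), $v_T(Y)\le4v_T(X)+2B$ for every $T$.

For every $T$, some $f\in F$ has $\|f-\mu_T(Y)\|^2\le v_T(Y)/h$. If $h\le d$, this is the expected squared error of an average of $h$ uniform samples from $T$ [10]. If $h>d$, Carathéodory's theorem writes $\mu_T(Y)$ as a convex combination of at most $d+1$ points indexed by $T$. Round each weight up or down to a multiple of $1/((d+1)nh)$, keeping the sum equal to one. Each of these points is within $\sqrt{nv_T(Y)}$ of $\mu_T(Y)$, so the error is at most $\sqrt{nv_T(Y)}/(nh)\le\sqrt{v_T(Y)/h}$.

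Applying (2) to both $X$ and $Y$, and using $h\ge\sqrt d$, we obtain
$$\|f-\mu_T(X)\|\le2\sqrt{v_T(X)/h}+2\sigma\sqrt{d/|T|}+4\sigma\sqrt\ell .$$
The last term is at most $s$. Moving from $f$ toward $\mu_T(X)$ by at most $s$, we reach a point $c$ with
$$|T|\,\|c-\mu_T(X)\|^2\le8|T|v_T(X)/h+8d\sigma^2 .$$
Sum over the clusters $T$ of an optimal solution and use (1). ∎

**Lemma C.3.** *With high probability, all $G\in F^k$ and $C\in\mathcal D(G)$ satisfy*
$$|H(G,C)-\mathrm{cost}(X;C)|\le O(1/h)\,\mathrm{cost}(X;C)+\tilde O(E).$$

*Proof.* Condition on $F$ and write $\bar x_i=x_i+z_i$. With high probability, $|\|z_i\|^2-\sigma^2d|\le B$ for all $i$, which implies $\|z_i\|\le R/2$.

For a fixed $G$, let $u_{ij}$ be a unit vector along $x_i-f_j$. Put $\xi_i=\max_j|\langle z_i,u_{ij}\rangle|$ and $\omega_i=(\xi_i-s)_+$. For $a\ge0$,
$$\mathbb P(\omega_i>a)\le2ke^{-(s+a)^2/(2\sigma^2)}\le\tfrac1ne^{-a^2/(2\sigma^2)}.$$
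Integrating gives $\mathbb Ee^{\omega_i^2/(4\sigma^2)}\le1+1/n$. The $\omega_i$ are independent. By Markov's inequality and a union bound, with high probability every $G\in F^k$ has
$$\sum_i\omega_i^2\le4\sigma^2(k\log|F|+\ell).\tag{6}$$

Fix $G$ and $C$, and put $a_i=\mathrm{dist}(x_i,C)$ and $r_i=\mathrm{dist}(x_i,G)$. Then $|a_i-r_i|\le s$, and
$$H(G,C)-\mathrm{cost}(X;C)=\sum_i\big[(q_i(G)-R^2)_+-(a_i^2-R^2)_+\big].$$
If $a_i\le R/4$, then $\mathrm{dist}(\bar x_i,G)\le R$ and the $i$-th term vanishes.

Suppose that $a_i>R/4$. Then $s\le4a_i/h$, $B\le16a_i^2/h$, $r_i\le2a_i$ and $\xi_i\le2a_i$. For each $j$, writing $r=\|x_i-f_j\|\ge r_i$, we have
$$\big|\|\bar x_i-f_j\|^2-\sigma^2d-r^2\big|\le2r\xi_i+B.$$
Also $r^2-2r\xi_i\ge r_i^2-2r_i\xi_i-\xi_i^2$ for all $r\ge r_i$. Minimizing over $j$ therefore gives
$$|q_i(G)-r_i^2|\le2r_i\xi_i+\xi_i^2+B\le6a_i\xi_i+B.$$
So the $i$-th term has absolute value at most
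$$|q_i(G)-a_i^2|\le6a_i(s+\omega_i)+B+3sa_i\le O(a_i^2/h)+9h\omega_i^2 .$$
Sum over $i$ and use (6). ∎

**Proof of Theorem C.1.** By Lemma C.3, the score of every $G$ is $(1\pm O(1/h))\Phi(G)\pm\tilde O(E)$. The selection loses $O(R\sigma(1+k\log|F|))=\tilde O(E)$. Compare with the tuple from Lemma C.2. ∎

## D From Located to Accurate

**Analysis of Privacy:** Fix adjacent datasets in which one point moves by a vector $v$. The matrices $\Pi$ are independent of the data, so we may draw them in advance. By (5), with probability at least $1-\delta/2$ they all satisfy $\|\Pi v\|\le2\rho$. Condition on such matrices. We bound each sensitivity for this pair of datasets, given *arbitrary* earlier outputs.

The vector of distances to $G$ has sensitivity $\rho$. Once it is released, the index sets are fixed, and $\mathrm{cost}_L(C)$ has sensitivity at most $4L\rho$. When ring $L$ is processed, all larger rings have been replaced by public functions. So $\Psi(C)$ has sensitivity at most $4L\rho$.

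Each $D_j$ changes by at most $5\rho$, and $\mathrm{err}_i$ by at most $6\rho$. Hence the score (4) has sensitivity at most $76L\rho$.

For the fractional assignment, put
$$Z=\sum_j\exp\big(-\tfrac hL(D_j-\min_{j'}D_{j'})\big)\ge1,$$
so that $\sum_jp_j\ge Z-\frac12\ge Z/2$. Let the vector $(D_j)_j$ move along a segment at unit speed in the maximum norm. Almost everywhere we have $\sum_j|\dot p_j|\le2Zh/L$, and hence
$$\sum_j|\dot\pi_j|\le\frac{2\sum_j|\dot p_j|}{\sum_jp_j}\le\frac{8h}L.$$
Thus $\pi$ changes by at most $40\rho h/L$ in the $1$-norm. Since $\mathrm{clip}$ is 1-Lipschitz and has norm at most $3L$, the vector $(LN_j,S_j)_j$ has sensitivity at most $161h\rho$.

The last selection uses the data only through the core, so its score has sensitivity at most $16s\rho$.

The two stages together make $O(\log h)\le\ell$ releases and selections. Composition gives $(\varepsilon,\delta/2)$ for this pair, and removing the conditioning adds $\delta/2$. The algorithm is therefore $(\varepsilon,\delta,\rho)$-dist-DP.

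**Analysis of Accuracy:** With high probability, $|\tilde r_i-\mathrm{dist}(x_i,G)|\le s$ for all $i$. Assume this from now on. Then $|\tilde r_i-\mathrm{dist}(x_i,C)|\le2s$ for every $C\in\mathcal D$, which has three consequences.

- The truncation in each $\mathrm{cost}_L$ is inactive.
- A point of ring $L$ is at distance at least $L/4$ from every $C\in\mathcal D$, so
$$\sum_{L\ge8s}|I_L|L^2\le16\,\Phi(G).\tag{7}$$
- The cost of an outer point varies over $\mathcal D$ by a factor of at most $1+O(1/h)$.

**Lemma D.1.** *Let $\Psi$ and $\Psi'$ be the objectives before and after ring $L$ is processed. With high probability, there is a number $\kappa_L$ such that*

(a) *$\Psi(C)\le\Psi'(C)+\kappa_L+\tilde O(E)$ for all $C\in\mathcal D$;*

(b) *$\min_{\mathcal D}\Psi'+\kappa_L\le\min_{\mathcal D}\Psi+O(\log(2k)/h)\,|I_L|L^2+\tilde O(E)$.*

*Proof.* We always have $|D_j(x,\theta)-\|x-f_j\||\le2s$. Moreover, $\pi_j(x)>0$ implies
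$$D_j(x,\theta)\le\min_{j'}D_{j'}(x,\theta)+L\log(2k)/h.\tag{8}$$
So if $i\in I_L$ and $\pi_j(x_i)>0$, then $\|x_i-f_j\|\le L+5s+L\log(2k)/h\le3L$, and the clipping is inactive.

Define the fractional cost
$$U_L(C)=\sum_{i\in I_L}\sum_j\pi_j(x_i)\|x_i-c_j\|^2,$$
and put $\kappa_L=U_L(G)$. Expanding the squares shows that $U_L-\kappa_L$ is exactly $Q_L$ without its noise. With high probability, the noise has size $\tilde O(h\sigma/L)$ in each $N_j$ and $\tilde O(h\sigma\sqrt d)$ in each $S_j$. Since $\|c_j-f_j\|\le s\le L$, all $C\in\mathcal D$ satisfy
$$|Q_L(C)+\kappa_L-U_L(C)|\le\tilde O(ksh\sigma\sqrt d)=\tilde O(E).\tag{9}$$
As $U_L\ge\mathrm{cost}_L$, this proves (a).

For (b), we first exhibit a tuple with a small score. Let $C^\circ$ minimize $\Psi$ over $\mathcal D$. It is independent of this ring's matrix $\Pi$. Put $\Delta_j=c_j^\circ-f_j$. With high probability, (5) holds with $\eta=L/R$ on the span of $u=x_i-f_j$ and $\Delta_j$, for all $i$ and $j$. For $\Delta_j\ne0$, write
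$$\|u-\Delta_j\|-\|u\|=\frac{\langle\Delta_j,\Delta_j-2u\rangle}{P},\qquad P=\|u-\Delta_j\|+\|u\|\ge\|\Delta_j-2u\|.$$
Applying $\Pi$ changes the numerator by at most $\eta sP/2$, and the denominator by a factor in $[1-\eta/2,1+\eta/2]$. The quotient has absolute value at most $s$, so it changes by at most $2\eta s=2L/h$. For $\Delta_j=0$ there is no change.

Since $\|\Pi\Delta_j\|\le2s$, we may round these vectors to the net. This gives $\theta^\circ\in\Theta$ with $\mathrm{err}_i(\theta^\circ,C^\circ)\le3L/h$ for all $i$. Its score is at most $\min\Psi+36|I_L|L^2/h$.

We have $\log|\Theta|=\tilde O(km_L)$ and
$$Lm_L\le\min\{Rd,\ 2\ell R^2/L\}\le\ell sh\min\{d,h\}.$$
So the selection loses $\tilde O(L\sigma km_L)=\tilde O(E)$. Let $\theta$ be the selected tuple, and let $C$ attain the minimum in (4). Then
$$\Psi(C)+12L\sum_{i\in I_L}\mathrm{err}_i(\theta,C)\le\min\Psi+36|I_L|L^2/h+\tilde O(E).\tag{10}$$

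It remains to see that the penalty pays for the fractional assignment. Put $\gamma_i=2\,\mathrm{err}_i(\theta,C)+L\log(2k)/h$. By (8), $\pi_j(x_i)>0$ implies $\|x_i-c_j\|\le\mathrm{dist}(x_i,C)+\gamma_i$. We have $\mathrm{err}_i\le3s$, so both $\gamma_i$ and $\mathrm{dist}(x_i,C)$ are at most $2L$. Therefore
$$U_L(C)-\mathrm{cost}_L(C)\le6L\sum_{i\in I_L}\gamma_i=12L\sum_{i\in I_L}\mathrm{err}_i(\theta,C)+\frac{6\log(2k)}h|I_L|L^2 .$$
Together with (9) and (10), this proves (b). ∎

**Proof of Theorem 1.2.** Privacy was shown above. Let $\Psi_0$ be the initial objective, which is the true cost of the points that are not outer. Let $\Psi_1$ be the final objective, and put $\kappa=\sum_L\kappa_L$.

By (9), $\Psi_1+\kappa$ is within $\tilde O(E)$ of $\mathrm{cost}_{4s}+\sum_{L\ge8s}U_L$ on $\mathcal D$. The latter function changes by $O(Rs)=\tilde O(E)$ when each center moves by at most $s/n$. So restricting to the final net loses $\tilde O(E)$. The final selection loses a further $\tilde O(s\sigma kd)=\tilde O(E)$.

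Let $C$ be the output. Applying Lemma D.1 to each of the $O(\log h)$ rings, and then (7), gives
$$\Psi_0(C)\le\Psi_1(C)+\kappa+\tilde O(E)\le\min_{\mathcal D}\Psi_1+\kappa+\tilde O(E)\le\min_{\mathcal D}\Psi_0+O\Big(\frac{\log(2k)}h\Big)\Phi(G)+\tilde O(E).$$

Let $C^*\in\mathcal D$ attain $\Phi(G)$. Then $\min_{\mathcal D}\Psi_0\le\Psi_0(C^*)$, and the outer points cost at most $1+O(1/h)$ times as much under $C$ as under $C^*$. Adding their cost and using Theorem C.1, with probability at least $1-\beta$ we obtain
$$\mathrm{cost}(X;C)\le\Big(1+O\Big(\frac{\log(2k)}h\Big)\Big)\mathrm{OPT}_k(X)+\tilde O(E).$$
The constant in the ratio does not depend on $c_0$, so the ratio is at most $1+\alpha$ for large $c_0$. Finally, $h=\tilde O(\max\{\sqrt d,1/\alpha\})$ and $\sigma=\tilde O(\rho/\varepsilon)$, so
$$E=\tilde O\left(\frac{k\rho^2}{\varepsilon^2}\left(d+\frac{\min\{d,1/\alpha\}}\alpha\right)\right).\qquad∎$$
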